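# Online LUM Classification under Drifting Distributions: The Threshold Must Tend to Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regularized online kernel classification when the sampling distribution keeps changing but the Bayes rule does not. For every universal kernel and non-atomic marginal, we prove that a calibrated, nonincreasing, Lipschitz convex loss gives sublinearly many excess mistakes under all such drifts if and only if it is of hinge type. For Large-margin Unified Machines (LUMs) with a convergent threshold $c_t$, the condition is $c_t\to\infty$. Every finite limit is defeated by arbitrarily small fluctuations of the label noise. We then determine how fast the threshold must grow. With regularization $t^{-\gamma}$, threshold $t^{\theta}$, drift of relative size $\delta$ and Bayes rule in the kernel space, the critical exponent for the last iterate is $\theta=\gamma\delta$. For $\gamma\delta<\theta<\gamma$ the exact worst-case learning exponent is $(\theta-\gamma\delta)/(1-\delta)$, and the algorithm still estimates class probabilities when the drift is absent.

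**Keywords:** hard and soft classification; non-identical sampling; online learning; LUM loss with varying threshold; reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62J99; 68T05

## 1 Introduction

A soft classifier estimates the class probability, while a hard classifier aims at the decision rule alone [1]. Liu, Zhang and Wu [2] asked which should be preferred, and joined the two in one family.

**Definition 1.1** Fix $a>0$. The LUM loss with threshold $0\le c<\infty$ is
$$V^c(u)=\begin{cases}1-u,&u\le \frac{c}{1+c},\\[2pt] \frac1{1+c}\Big(\frac{a}{(1+c)u-c+a}\Big)^a,&u>\frac c{1+c},\end{cases}$$
and $V^\infty(u)=\max\{1-u,0\}$ is the hinge loss.

Finite thresholds give soft classifiers and $c=\infty$ gives a hard one. With identically distributed samples, consistency does not separate them. All these losses are calibrated [3], and learning rates are given in [4].

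Online kernel learning from non-identical distributions was analysed in [5, 6]. There the conditional distribution is fixed and the marginals converge at a prescribed rate in the dual of a Hölder space. In this setting Wang [7], following the idea of a varying loss from [8], let the threshold decrease to zero. That paper obtains a learning rate and reports a small simulated gain over the fixed loss. It leaves two questions open. Does the threshold schedule matter when the distribution changes? Can a varying threshold do something that no fixed loss does?

We answer both for drifts that need not die out but preserve the Bayes rule.

Our first result is a characterization of the losses that survive such drifts: only those of hinge type do. With the logistic loss, any finite LUM threshold, or the schedule of [7], the algorithm can make linearly many excess mistakes. This happens even if the label is $+1$ with probability between $0.70$ and $0.71$ at every point and every time.

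Our second result is the critical speed at which the threshold must grow, with matching upper and lower learning exponents. There is always a range of speeds that withstands the drift and still estimates probabilities from stationary data. A fixed loss must give up one of the two, since a loss of hinge type has a population minimizer that depends only on the Bayes rule.

That the hinge loss targets the Bayes rule is due to Lin [9]. Together with a standard regret bound, this gives the easy half of our characterization. An optimality property of the hinge loss for misspecified linear classifiers appears in [10], and moving halfspaces under bounded noise are treated in [11]. Our last-iterate upper bound adapts the moving reference point of Zamani and Glineur [12]. Our lower bounds accumulate displacements over many time scales. Related effects underlie the logarithmic lower bounds of [12, 13] and Baillon's theorem on maximal regularity for linear equations [14].

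Section 2 gives the setting and the theorems. Section 3 contains four lemmas, from which Section 4 derives the theorems. Section 5 gives an example and Section 6 concludes. One explicit computation is left to the Appendix.

## 2 Backgrounds and Main Results

Let $X$ be a separable metric space and $Y=\{-1,1\}$. A distribution $\rho$ on $X\times Y$ is given by its marginal $\rho_X$ and by $p(x)=\rho(y=1\mid x)$. Its Bayes rule is $f_{bayes}=\operatorname{sgn}(2p-1)$, where $\operatorname{sgn}0=1$. The excess misclassification error of $f:X\to\mathbb R$ is
$$\Delta(f)=\int_X|2p-1|\,\mathbf 1\{\operatorname{sgn}f\ne f_{bayes}\}\,d\rho_X .$$

### 2.1 Sampling with Non-identical Distributions

The samples $(x_t,y_t)$ are independent, with distributions $\rho^{(t)}$ fixed in advance. We write $W_t\,d\rho_X$ for the marginal of $\rho^{(t)}$, $p_t$ for its class probability, and $\Delta_t$ for its excess misclassification error. Put $\underline p=\min\{p,1-p\}$.

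**Definition 2.2** The sequence $\{\rho^{(t)}\}$ is a *drift around* $\rho$ if $\sup_t\|W_t\|_\infty<\infty$ and $(2p_t-1)f_{bayes}\ge0$. It is a *noise drift* if $W_t\equiv1$, and a *covariate drift* if $p_t\equiv p$. It has *size* $\delta$ if, for all $t$,
$$\big|W_t|2p_t-1|-|2p-1|\big|\le\delta|2p-1|,\qquad |W_t\underline p_t-\underline p|\le\delta\underline p .\tag{2.1}$$

For a covariate drift, (2.1) just says $|W_t-1|\le\delta$.

### 2.2 The Reproducing Kernel Hilbert Space

Let $K$ be a Mercer kernel with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let $K_x=K(x,\cdot)$. Then $\|f\|_\infty\le\kappa\|f\|$. If $X$ is compact, balls of $\mathcal H_K$ are precompact in $C(X)$, and $K$ is called *universal* when $\mathcal H_K$ is dense in $C(X)$.

### 2.3 Some Conventions

**Definition 2.3** A loss $V:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, nonincreasing, 1-Lipschitz, and differentiable at $0$ with $V'(0)<0$. It is of *hinge type* if, for some $u_0>0$, it is affine on $[-u_0,u_0]$ and constant on $[u_0,\infty)$.

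At a kink, a prime denotes the left derivative. Define
$$\phi_p(u)=pV(u)+(1-p)V(-u),\qquad \mathcal E(f)=\int_X\big(\phi_{p(x)}(f(x))-\inf\phi_{p(x)}\big)\,d\rho_X ,$$
and define $\mathcal E_t$ likewise for $\rho^{(t)}$. If $V$ is of hinge type and $v=uf_{bayes}(x)$, then
$$\phi_p(u)-\inf\phi_p=|2p-1|\,\big(V(v)-V(u_0)\big)+\underline p\,\big(V(v)+V(-v)-2V(0)\big),\tag{2.2}$$
because both terms are nonnegative and vanish at $v=u_0$.

With $\sigma=1/(1+c)$ we have $V^c(u)=\sigma V^0(w)$, where $w=1+(u-1)/\sigma$. The derivative in $\sigma$ is $V^0(w)+(1-w)(V^0)'(w)\in[-1,1]$. Hence
$$\|V^c-V^{c'}\|_\infty\le\Big|\frac1{1+c}-\frac1{1+c'}\Big|,\qquad 0\le c,c'\le\infty .\tag{2.3}$$
The letter $C$ denotes constants independent of time.

### 2.4 Online Learning Algorithm for Classification

**Definition 2.4** Given admissible losses $V_t$ with $\sup_tV_t(0)<\infty$, let $f_1=0$ and
$$f_{t+1}=f_t-\eta_t\nabla_t,\qquad \nabla_t=V_t'(y_tf_t(x_t))\,y_tK_{x_t}+\lambda_tf_t .$$
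Here $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-\gamma}$, with $\eta_1,\lambda_1>0$, $\eta_1\lambda_1\le1$ and $0<\gamma<\alpha<1-\gamma$. The *online LUM algorithm* is the case $V_t=V^{c_t}$.

This range of exponents contains that of [7]. By induction $\|f_t\|\le\kappa/\lambda_t$, so $\|\nabla_t\|\le2\kappa$.

### 2.5 The Main Results

The sum $\sum_{t\le T}\mathbb E\Delta_t(f_t)$ is the expected number of mistakes beyond those of the Bayes rule.

**Theorem 2.5** Let $X$ be compact, $K$ universal and $\rho_X$ non-atomic. Suppose $V_t$ converges uniformly to an admissible loss $V$.

(i) If $V$ is of hinge type, then $T^{-1}\sum_{t\le T}\mathbb E\Delta_t(f_t)\to0$ for every $p$ and every drift around $\rho$.

(ii) Otherwise there is a noise drift with $\inf_{t,x}p_t(x)>1/2$ such that
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\Delta_t(f_t)>0 .$$
If $V$ is differentiable, one can arrange $\sup_t\|p_t-p\|_\infty\le\epsilon$ for any given $\epsilon>0$ and measurable $p:X\to[2/3,3/4]$.

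Thus a convergent threshold schedule survives all drifts if and only if $c_t\to\infty$. For the last iterate, soft losses fail even when the conditional distribution is fixed and the marginals converge.

**Theorem 2.6** Under the assumptions of Theorem 2.5, let $V$ be differentiable. For every $p$ in a dense $G_\delta$ subset of $C(X;[2/3,3/4])$ there is a covariate drift with $\|W_t-1\|_\infty\to0$ and $\limsup_T\mathbb E\Delta(f_T)>0$.

The next three theorems concern the online LUM algorithm with $c_t=c_1t^\theta$, where $c_1,\theta>0$.

**Theorem 2.7** Let the drift have size $\delta\in(0,1)$. Suppose that, for the hinge loss and some $0<\beta\le1$,
$$\inf_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|^2\Big\}\le\mathcal D_0\lambda^\beta\qquad(\lambda>0).$$
If $\omega:=\min\{\theta,\gamma\beta\}>\gamma\delta$, then
$$\mathbb E\Delta(f_{T+1})\le C\,T^{-\frac{\omega-\gamma\delta}{1-\delta}} .$$

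When $f_{bayes}\in\mathcal H_K$ we have $\beta=1$. In that case both the condition $\theta>\gamma\delta$ and the exponent are sharp in the following sense.

**Theorem 2.8** Let $0<\delta<1$, $0<\theta<\gamma$ and $\epsilon>0$. There are a countable space $X$, a bounded kernel, a distribution with $p\in\{2/3,3/4\}$ and $f_{bayes}\equiv1\in\mathcal H_K$, and a covariate drift of size $\delta$, such that
$$\limsup_T\mathbb E\Delta(f_T)>0\quad\text{if }\theta<\gamma\delta,$$
$$\limsup_TT^{\frac{\theta-\gamma\delta}{1-\delta}+\epsilon}\,\mathbb E\Delta(f_T)>0\quad\text{if }\theta\ge\gamma\delta .$$

**Theorem 2.9** Let $0<\theta<\gamma$, $f_{bayes}\in\mathcal H_K$, and let $\mathcal H_K$ be dense in $L^1(\rho_X)$. Consider a covariate drift with $\|W_t-1\|_\infty=O(1/\log t)$, for instance identical sampling. Then
$$\hat p_T=\frac{V_T'(-f_{T+1})}{V_T'(f_{T+1})+V_T'(-f_{T+1})}\qquad\text{satisfies}\qquad\mathbb E\|\hat p_T-p\|_{L^2(\rho_X)}^2\to0 .$$

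So the schedules with $\gamma\delta<\theta<\gamma$ have the robustness of a hard classifier under drift and the probability estimates of a soft classifier without it.

## 3 Key Analysis and Conclusions

Put $\Phi_t(f)=\int V_t(yf(x))\,d\rho^{(t)}+\frac{\lambda_t}2\|f\|^2$. Given the past, the mean of $\nabla_t$ is a subgradient of $\Phi_t$ at $f_t$. Expanding the square gives, for every $z\in\mathcal H_K$ determined by the past,
$$\tfrac12\|f_{t+1}-z\|^2\le\tfrac{1-\eta_t\lambda_t}2\|f_t-z\|^2-\eta_t\big(\Phi_t(f_t)-\Phi_t(z)\big)+2\kappa^2\eta_t^2+\xi_t ,\tag{3.1}$$
where $\xi_t$ has conditional mean zero and $|\xi_t|\le2\kappa\eta_t\|f_t-z\|$.

We also use continuous time. Let $\Gamma_s$ be continuous convex functions on a Hilbert space. A *flow* of $\Gamma_s$ is a locally Lipschitz curve with $-\dot g(s)\in\partial\Gamma_s(g(s))$ almost everywhere. If $\Gamma_s$ is piecewise constant in $s$, there is exactly one flow from each initial point, and $\Gamma_s(g(s))$ is nonincreasing on each piece [15, Chapter III].

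The subgradient inequality gives
$$\tfrac12\tfrac d{ds}\|g-z\|^2\le\Gamma_s(z)-\Gamma_s(g).\tag{3.2}$$
Suppose flows $g,\tilde g$ of $\Gamma_s,\tilde\Gamma_s$ start at the same point, and $\Gamma_s-\tilde\Gamma_s$ has oscillation at most $\epsilon$ on a set containing both curves. Adding their two subgradient inequalities gives
$$\|g(S)-\tilde g(S)\|^2\le2\epsilon S .\tag{3.3}$$

Let $s_t=\sum_{j<t}\eta_j$. A *program* is a piecewise constant family of distributions $\rho_s$ on $X\times Y$. It defines $\rho^{(t)}$ as the average of $\rho_s$ over $[s_t,s_{t+1})$. Its flow is that of
$$\Gamma_s(f)=\int V_t(yf(x))\,d\rho_s+\tfrac{\lambda_t}2\|f\|^2,\qquad s\in[s_t,s_{t+1}).$$

**Lemma 3.10** Let the samples follow a program from step $t_0$ on, and let $g$ be its flow with $g(s_{t_0})=0$. Then $\|\dot g\|\le2\kappa$, $\|g(s)\|^2\le C/\lambda_t$ on $[s_t,s_{t+1})$, and
$$\mathbb E\|f_T-g(s_T)\|^2\le CT^{\gamma-\alpha}\qquad(T\ge2t_0).$$
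The constant does not depend on $t_0$ or on the sampling distributions.

**Proof** The risk is $\kappa$-Lipschitz, so $\|g\|\le\kappa/\lambda_t$ is preserved. On this ball $\Gamma_s$ is $2\kappa$-Lipschitz and $\|\dot g\|\le2\kappa$. The second bound follows from (3.2) with $z=0$.

Write $g_t=g(s_t)$. For $s\in[s_t,s_{t+1})$,
$$\langle-\dot g(s),f_t-g_t\rangle\le\Gamma_s(f_t)-\Gamma_s(g_t)+8\kappa^2\eta_t .$$
The conditional mean of $\langle\nabla_t,f_t-g_t\rangle$ is at least $\Phi_t(f_t)-\Phi_t(g_t)+\frac{\lambda_t}2\|f_t-g_t\|^2$, and $\Phi_t$ is the average of $\Gamma_s$ over the step. Hence
$$\mathbb E\|f_{t+1}-g_{t+1}\|^2\le(1-\eta_t\lambda_t)\,\mathbb E\|f_t-g_t\|^2+32\kappa^2\eta_t^2 .$$
Iterate over $T/2\le t<T$. The initial term is negligible because $\alpha+\gamma<1$, and the remaining terms sum to $O(\eta_T/\lambda_T)$. $\square$

The next lemma is the core of Theorems 2.5 and 2.6. A change of the label noise moves the score by a small amount. A displacement made at a fine spatial scale is hardly undone while later ones are made at coarser scales, so the displacements add up like a random walk.

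Partition $X$ into finitely many measurable cells and attach an open interval $I$ to each. A simple function is *allowed* if its values on each cell lie in that cell's interval. A *control* is a piecewise constant family $(p_s)_{0\le s\le S}$ of allowed functions.

**Lemma 3.11** Let $X,K,\rho_X$ be as in Theorem 2.5, let $V$ be admissible, and put $\epsilon_V=|V'(0)|/10$. Assume one of the following:

(a) $V$ is differentiable and every $I\subset(2/3,3/4)$;

(b) $V$ is not of hinge type and every $I=(1/2,1)$.

Then for every $u\in L^1(\rho_X)$ there is a control such that the flow of $g\mapsto\int\phi_{p_s}(u+g)\,d\rho_X$ in $\mathcal H_K$, started at $0$, satisfies
$$\rho_X\{u+g(S)<-2\}>\epsilon_V .$$
The same control works on an $L^1$-neighbourhood of $u$.

**Proof** (1) *One displacement.* For a finitely supported random variable $\zeta$, let $\phi^\zeta_p(v)=\mathbb E\phi_p(v+\zeta)$. This function is convex and coercive for $0<p<1$. For $p<p'$, the difference $\phi^\zeta_{p'}-\phi^\zeta_p$ has slope at most $-(p'-p)|V'(0)|$. So no minimizer for $p$ exceeds a minimizer for $p'$, and the minimizer is unique for all but countably many $p$. Call such $p$ *regular* for $\zeta$.

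We claim that $I$ contains two regular values $p_-<p_+$ whose minimizers differ by at least $2d$, where $d>0$ does not depend on $\zeta$.

In case (a), take $p_+-p_-\ge|I|/2$. Between the two minimizers, $(\phi_{p_-}^\zeta)'$ increases by at least $|I||V'(0)|/2$. Since $V'$ is uniformly continuous, the claim follows.

In case (b), let $u_1\ge0$ be the largest minimizer of $V(v)+V(-v)$, and let $u_0\in(0,\infty]$ be the point from which $V$ is constant. The loss is affine on $[-u_1,u_1]$, so $u_1\le u_0$, and equality would make it of hinge type. Fix $u_1<v_1<v_2<u_0$. The left derivative of $\phi^\zeta_{1/2}$ at $v_1-\min\zeta$ is positive, and the right derivative of $\phi_1^\zeta$ at $v_2-\min\zeta$ is negative. Taking $p_-$ near $1/2$ and $p_+$ near $1$ gives a gap of at least $v_2-v_1$.

(2) *Many displacements.* Let $\zeta_0=0$. Given $\zeta_k$, choose $p_{k,\pm}$ as in (1) and write their minimizers as $h_k\pm d_k$, with $d_k\ge d$. Let $\zeta_{k+1}$ be $\zeta_k$ plus $d_k$ times an independent symmetric sign.

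Take $p_*\in I$, at most $3/4$ and regular for $\zeta_n$, with minimizer $h_*$. Since $V'(+\infty)=0$, there is $R>0$, depending only on $V$, with $\phi_{p_*}'\ge2\epsilon_V$ on $[R,\infty)$. Also $\phi_{p_*}'\ge-1$ everywhere and $\mathbb E\phi'_{p_*}(h_*+\zeta_n)\le0$. Therefore
$$\mathbb P(h_*+\zeta_n<R)\ge\frac{2\epsilon_V}{1+2\epsilon_V}\ge\frac53\epsilon_V .$$
By the Littlewood–Offord inequality [16], $\zeta_n$ falls in any open interval of length $2d$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. For large $n$, then,
$$\mathbb P(h_*+\zeta_n<-2)>\epsilon_V .\tag{3.4}$$
Do this on every cell with a common $n$. The objects just chosen now depend on $x$ through its cell.

(3) *Backward induction.* The *level-$k$ motion* from $u\in L^1$ is $u+g(s)$, where $g$ is the flow of $g\mapsto\int\phi_{p_s}^{\zeta_k}(u+g)\,d\rho_X$ from $0$. Let $\mathcal B_k$ be the set of $u$ for which some control gives
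$$\int\mathbb P\big(u+g(S)+\zeta_k<-2\big)\,d\rho_X>\epsilon_V .\tag{3.5}$$
For a fixed control, (3.3) shows that $g(S)$ is continuous in $u\in L^1$. By Fatou's lemma, (3.5) is then an open condition on $u$. It remains to prove $\mathcal B_0=L^1$.

We use the following observation. *If an allowed function $\bar p$ takes values regular for $\zeta_k$, and its pointwise minimizer $h$ lies in $\mathcal B_k$, then $\mathcal B_k=L^1$.* Indeed, start from any $u$ and apply the constant control $\bar p$. By (3.2) and the density of $\mathcal H_K$ in $L^1$, the level-$k$ risk tends to its value at $h$. A convex function on $\mathbb R$ with unique minimizer $h$ exceeds its minimum by at least a positive multiple of $|v-h|-\epsilon$, for each $\epsilon>0$. Only finitely many such functions occur, so the motion tends to $h$ in $L^1$. It thus enters the open set $\mathcal B_k$, and we concatenate the controls.

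By (3.4), $h_*\in\mathcal B_n$ with $S=0$, so $\mathcal B_n=L^1$.

Suppose $\mathcal B_{k+1}=L^1$, and fix a control for $h_k$ at level $k+1$. As $\rho_X$ is non-atomic, there are $\chi_j:X\to\{-1,1\}$ tending to $0$ weak* in $L^\infty$. The level-$k$ functional based at $h_k+d_k\chi_j$ differs from the level-$(k+1)$ functional based at $h_k$ by
$$\frac12\int\chi_j\Big(\phi^{\zeta_k}_{p_s}(h_k+d_k+g)-\phi^{\zeta_k}_{p_s}(h_k-d_k+g)\Big)d\rho_X .$$
This tends to zero uniformly on $\|g\|\le\kappa S$, by precompactness. By (3.3), the endpoints $g(S)$ converge uniformly.

Inequality (3.5) at level $k+1$ remains true if $-2$ is lowered slightly. Using the weak convergence of $\chi_j$ once more, we get $h_k+d_k\chi_j\in\mathcal B_k$ for large $j$. This function is the pointwise minimizer for the allowed function $p_{k,\chi_j(x)}$. Hence $\mathcal B_k=L^1$. $\square$

For the upper bounds, put $T_0=T-\lceil T^{(1+\alpha+\gamma)/2}\rceil$ and $k=\lceil\log T\rceil$. Write $\|\cdot\|_{L^k}$ for the norm of a random variable.

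**Lemma 3.12** Let $T$ be large and $1/\log T\le\delta<1$. Let $\Psi$ be convex with $\Psi(f)\ge\lambda_T+\frac{\lambda_T}2\|f\|^2$. Suppose there are constants $e_t$ such that
$$|\Phi_t-e_t-\Psi|\le\delta\Psi\qquad(T_0\le t\le T).\tag{3.6}$$
Then for each $\tau\in[\lambda_T,1/\lambda_T]$ there is a random $z\in\mathcal H_K$ such that $L=\frac12\|f_{T+1}-z\|^2+2\tau\Psi(z)$ satisfies
$$\|L\|_{L^k}\le C\tau(\lambda_T\tau)^{-\delta}\inf\Psi .$$
The constant does not depend on $\delta$, $\tau$ or $\Psi$.

**Proof** Rio's inequality [17] states that $\|U+\xi\|_{L^k}^2\le\|U\|_{L^k}^2+(k-1)\|\xi\|_{L^k}^2$ when $k\ge2$ and $\mathbb E(\xi\mid U)=0$. Suppose $0\le U'\le\vartheta U+b+\xi$, with $U,b\ge0$, $\vartheta\ge1/2$, $\mathbb E(\xi\mid U)=0$ and $\xi^2\le BU$. It follows that
$$\|U'\|_{L^k}\le\vartheta\|U\|_{L^k}+b+kB .\tag{3.7}$$

Put $m=1-\delta$, $M=1+\delta$ and $\Psi_*=\inf\Psi$. By (3.6), $\Phi_t(f_t)-\Phi_t(z)\ge m\Psi(f_t)-M\Psi(z)$. Since $\alpha>\gamma$, we have $k\eta_t/\delta\le\lambda_T\le\Psi_*$ for $T_0\le t\le T$.

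Choose $z_*$ with $\Psi(z_*)\le2\Psi_*$, so that $\|z_*\|^2\le4\Psi_*/\lambda_T$. By (3.1) and (3.7), $U_t=\frac12\|f_t-z_*\|^2$ satisfies
$$\|U_{t+1}\|_{L^k}\le(1-\eta_t\lambda_t)\|U_t\|_{L^k}+C\eta_t\Psi_* .$$
Let $t_1$ be the last index with $\sum_{t=t_1}^T\eta_t\ge1/\lambda_T$. Then $T-t_1=O(T^{\alpha+\gamma})$, so $\sum_{T_0\le t<t_1}\eta_t\lambda_t$ grows like a power of $T$. Hence $\|U_{t_1}\|_{L^k}\le C\Psi_*/\lambda_T$.

For $t\ge t_1$ define
$$\tau_t=\tau+\sum_{j=t}^T\eta_j,\qquad v_t=\frac{m\eta_t}{\tau_t},\qquad z_{t_1}=z_*,\qquad z_{t+1}=z_t+\frac{v_t}{2-v_t}(f_t-z_t),$$
and let $L_t=\frac12\|f_t-z_t\|^2+2\tau_t\Psi(z_t)$. Note that $v_t\le1/2$ and $1\le\lambda_T\tau_{t_1}\le3$.

Apply (3.1) with $z=z_{t+1}$ to bound $L_{t+1}$. The total coefficient of $\Psi(z_{t+1})$ is $M\eta_t+2\tau_{t+1}=\tau_t(2-v_t)$, and convexity gives
$$\tau_t(2-v_t)\Psi(z_{t+1})\le m\eta_t\Psi(f_t)+2\tau_t(1-v_t)\Psi(z_t).$$
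So the terms in $\Psi(f_t)$ cancel. Moreover
$$\|f_t-z_{t+1}\|^2=\Big(\frac{2-2v_t}{2-v_t}\Big)^2\|f_t-z_t\|^2\le(1-v_t)\|f_t-z_t\|^2 .$$
Thus $L_{t+1}\le(1-v_t)L_t+2\kappa^2\eta_t^2+\xi_t$, with $\xi_t^2\le8\kappa^2\eta_t^2L_t$.

Since $\sum_{j=t}^T\eta_j/\tau_j\ge\log(\tau_t/\tau)-1$, iterating (3.7) yields
$$\|L_{T+1}\|_{L^k}\le C(\lambda_T\tau)^m\frac{\Psi_*}{\lambda_T}+Ck\eta_T\sum_{t=t_1}^T\eta_t\Big(\frac\tau{\tau_t}\Big)^m .$$
The last sum is at most $\tau^m\tau_{t_1}^\delta/\delta$. This proves the lemma with $z=z_{T+1}$. $\square$

The last lemma shows that reweighting can nearly attain the amplification allowed by Lemma 3.12. It is proved in the Appendix.

**Lemma 3.13** Let $0<\nu<\delta<1$. There are $q\in(0,1)$ and $C_0$ such that, with $r=q^{-\nu}$, the following objects exist for every $N$:

- a Euclidean norm $|\cdot|_G$ on $\mathbb R^N$ and a positive probability vector $(\pi_k)_{k\le N}$;
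- a finite set of linear forms $\ell$ on $\mathbb R^N$, including the coordinates, with masses $\mu_\ell>0$;
- piecewise constant functions $W_\ell(s)\in\{1-\delta,1+\delta\}$ and $b_k(s)\in[0,2\pi_k]$ on an interval $[0,S]$ with $S\le C_0$.

They have two properties.

(i) For the norm $|\cdot|_G$, the flow from $0$ of
$$H_s(u)=\sum_\ell W_\ell(s)\mu_\ell|\ell(u)|-\sum_kb_k(s)u_k$$
stays in $[0,1]^N$ and ends with $u_N=1$.

(ii) The total mass is at most $C_0r^N$, and the form $u_N$ has mass $\mu_*\ge r^N/C_0$. Every $\ell$ has squared dual norm at most $C_0(rq)^{-N}$.

## 4 The Proofs of the Main Results

### 4.1 Proof of Theorem 2.5

(i) Inequality (3.1) with $z=0$ gives $\mathbb E\|f_t\|^2\le C/\lambda_t$. Now fix $z\in\mathcal H_K$, divide (3.1) by $\eta_t$ and sum by parts. Since $V_t\to V$ uniformly,
$$\frac1T\sum_{t\le T}\mathbb E\,\mathcal E_t(f_t)\le\sup_t\mathcal E_t(z)+\frac C{T\eta_T\lambda_T}+o(1).$$
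The middle term tends to zero. By (2.2),
$$\mathcal E_t(f)\ge(V(0)-V(u_0))\Delta_t(f),\qquad \mathcal E_t(z)\le\|W_t\|_\infty\|z-u_0f_{bayes}\|_{L^1}.$$
Universality makes the last norm arbitrarily small.

(ii) If $V$ is differentiable, partition $X$ according to the value of $p$ and use case (a) of Lemma 3.11 with intervals of length at most $\epsilon$. Otherwise use case (b).

Choose an allowed function $\bar p$ with unique pointwise minimizer $h$, and let $\bar{\mathcal E}$ be its excess $V$-risk. Lemma 3.11 gives a control of length $S$ that works near $h$. As in its proof, there is $\epsilon_1>0$ such that this control works for every $u$ with $\bar{\mathcal E}(u)\le\epsilon_1$.

Fix $z\in\mathcal H_K$ with $\bar{\mathcal E}(z)\le\epsilon_1/8$, and a constant $C_z$ that bounds $\Gamma_s(z)$ for all programs. Take $P\ge\max\{8C_zS/\epsilon_1,\,1/(4\kappa^2)\}$. Our program has marginal $\rho_X$ and period $P+S$: it rests at $\bar p$ for time $P$ and then runs the control. Let $g$ be its flow from $g(0)=0$.

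In each period, let $\tilde g$ be the unregularized flow with loss $V$ that starts the period at the same point as $g$. Lemma 3.10 gives $\lambda_t\|g\|\to0$, so the penalty has vanishing oscillation on balls of fixed radius around $g$. By (3.3), $\|g-\tilde g\|\to0$ as time grows.

Let $J\asymp T\eta_T$ be the number of complete periods between steps $T/2$ and $T$. Integrate (3.2) over them. Since $\|g-z\|^2=O(1/\lambda_T)=o(J)$ and $\Gamma_s\ge0$,
$$\int_{\text{rests}}\bar{\mathcal E}(\tilde g)\,ds\le J\big(P\epsilon_1/8+C_zS+o(1)\big)\le JP\big(\epsilon_1/4+o(1)\big).$$
The integrand is nonincreasing during each rest. So at least $J/2$ rests end with $\bar{\mathcal E}(\tilde g)\le\epsilon_1$, and those periods end with $\rho_X\{\tilde g<-2\}>\epsilon_V$.

Function values move at speed at most $2\kappa^2$. Hence $\rho_X\{g<-1\}>\epsilon_V$ during the last $1/(4\kappa^2)$ time units of those periods. These intervals contain a fixed positive fraction of the steps $t\le T$. At those steps, Lemma 3.10 gives
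$$\mathbb E\rho_X\{f_t<-1/2\}\ge\epsilon_V-o(1).\tag{4.1}$$
The program uses finitely many probabilities, all above $1/2$, so $\inf_{t,x}(2p_t(x)-1)>0$. The claim follows. $\square$

### 4.2 Proof of Theorem 2.6

Let $U_n$ be the set of $p\in C(X;[2/3,3/4])$ with the following property: for some $T\ge n$ and some covariate drift of size $1/n$,
$$\mathbb E\rho_X\{f_T<-1/2\}>\epsilon_V/2 .\tag{4.2}$$
The law of a finite sample is continuous in $p$ for total variation, so $U_n$ is open.

To prove density, let $p$ be continuous with values in $(2/3,3/4)$, and let $\epsilon$ be small. By (4.1), some noise drift with $|p_t-p|\le\epsilon/(2n)$ satisfies (4.2) at some $T\ge n$. Choose continuous $\chi_j:X\to[-1,1]$ with $\chi_j\to0$ weak* and $\chi_j^2\to1$ in $L^1$. Put
$$p^j=p+\epsilon\chi_j,\qquad W_t^j=1+b_t\chi_j-\int b_t\chi_j\,d\rho_X,\qquad b_t=\frac{p_t-p}\epsilon .$$
This is a covariate drift of size $1/n$ for $p^j$. Also $W_t^j\to1$ and $W_t^jp^j\to p_t$ weak*.

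The densities of the first $T-1$ samples are uniformly bounded, and their integrals over product sets converge to those of the noise drift. So they converge weak*, and (4.2) holds for large $j$. Thus $p^j\in U_n$ and $\|p^j-p\|_\infty\le\epsilon$. By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$.

For $p$ in this intersection, choose drifts of sizes tending to zero that satisfy (4.2) at times $T_i>4T_{i-1}$. Use the $i$th drift for $T_{i-1}\le t<T_i$. By Lemma 3.10 with $t_0=\lfloor T_i/2\rfloor$, the combined run and the $i$th run are both within $o(1)$ of the same flow, in mean square, at step $T_i$. Hence $\liminf_i\mathbb E\Delta(f_{T_i})\ge\epsilon_V/6$. $\square$

### 4.3 Proof of Theorem 2.7

Here $\mathcal E$ refers to the hinge loss. By (2.1) and (2.2), $|\mathcal E_t-\mathcal E|\le\delta\mathcal E$. For $T_0\le t\le T$ and large $T$ we have $0\le\lambda_t/\lambda_T-1\le1/\log T$. With (2.3), this shows that
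$$\Psi(f)=\mathcal E(f)+\frac{\lambda_T}2\|f\|^2+\lambda_T+\frac1{\delta c_{T_0}}$$
satisfies (3.6). Also $\inf\Psi\le CT^{-\omega}$.

Apply Lemma 3.12 with $\tau=\epsilon T^{(\omega-\gamma\delta)/(1-\delta)}$, which is permitted for small fixed $\epsilon$. Then $\|L\|_{L^k}\le C\epsilon^{1-\delta}$. If $\epsilon$ is small enough, Markov's inequality gives $L\le1/(8\kappa^2)$ with probability at least $1-1/T$.

On this event $\|f_{T+1}-z\|_\infty\le1/2$, so $zf_{bayes}\le1/2$ wherever $f_{T+1}$ disagrees with the Bayes rule. By (2.2), $\Delta(f_{T+1})\le2\mathcal E(z)\le L/\tau$. Therefore $\mathbb E\Delta(f_{T+1})\le C/\tau+1/T$. $\square$

### 4.4 Proof of Theorem 2.8

A finite threshold leaves an excess risk of order $1/c_T$ at points whose class probabilities the kernel does not separate. We pass it through a chain of copies of Lemma 3.13, each of which drives a stronger and faster one.

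(1) *Parameters.* Take $\nu<\delta$ and $\theta<\theta'<\gamma'<\gamma$. Put
$$\Lambda=\delta\mu_*/16,\qquad\Theta=q^N/C_1,$$
where $C_1$ is a large constant, independent of $N$, fixed in step (5). Define $\nu'$ by $\Lambda=\Theta^{-\nu'}$. Then $\nu'\to\nu$ as $N\to\infty$.

Fix these parameters and $N$ so that $0<\nu'<\delta$ and $(\nu',\theta',\gamma')$ is sufficiently close to $(\delta,\theta,\gamma)$. In the *slow case* $\theta<\gamma\delta$ we require $\theta'<\gamma'\nu'$. In the other case, $\theta'>\gamma'\nu'$ holds automatically.

For a large horizon $T$, put
$$A=\log^2T,\qquad\sigma=\frac1{1+c_T},\qquad F_j=T^{-\theta'}\Lambda^j,\qquad\tau_j=T^{\gamma'}\Theta^j .$$
Let $B$ be the first index with $F_B\ge\log T$ or $F_B\tau_B\le\log^5T$. Then $F_B=O(\log T)$, and $A^2=o(F_j\tau_j)$ uniformly in $j\le B$. Since $F_j^{1-\nu'}(F_j\tau_j)^{\nu'}=T^{\gamma'\nu'-\theta'}$,
$$F_B\ge\log T\ \text{ in the slow case},\qquad F_B=T^{-\frac{\theta'-\gamma'\nu'}{1-\nu'}+o(1)}\ \text{ otherwise}.\tag{4.3}$$

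(2) *The kernel and the distribution.* A *chain* for $T$ consists of vectors $u^0,\dots,u^B\in\mathbb R^N$, with squared norm $\sum_jF_j\tau_j|u^j|_G^2$. Take one chain for each term of a rapidly increasing sequence $T_n$ with $T_1$ large. Let $\mathcal H$ be the orthogonal sum of these chains and a line with coordinate $e$.

Each point of $X$ will be a linear form on $\mathcal H$, called its value, and $K$ will be the inner product of these forms. A *dipole* with form $\ell$ and strength $F$ is a pair of points with values $e\pm A\ell$, each with mass $F/A$ and $p=3/4$. Since $0\le V^c(v)-\max\{-v,0\}\le1$, its contribution to the risk is even in $\ell$ and equals
$$F\big(|\ell|+O(1/A)\big)\qquad\text{when }|e|\le2 .\tag{4.4}$$

Fix a small $\epsilon_1$, and then a much smaller $\epsilon_2$. Each chain has three kinds of points.

- *Internal dipoles.* For each $j$ and $\ell$, there is a dipole with form $\ell(u^j)$ and strength $F_j\mu_\ell$.
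- *Connectors.* For $j<B$, the dipole with form $u^j_N$ is replaced by $2N$ dipoles. They have forms $u_N^j\pm u_k^{j+1}/8$ and strengths $F_j\mu_*\pi_k/2$.
- *Seeds.* For each $k$, there are two points with values $e\pm\epsilon_1\sigma u^0_k$. Each has mass $9F_0/(\delta\epsilon_1\sigma)$ and $p=2/3$.

The mass of a chain tends to zero with $T$, so we can make all chains together weigh at most $\epsilon_2/2$.

In the slow case, add two *probe* points, each with mass $\epsilon_2/4$ and $p=3/4$. Their values are $e\pm4\sum u^B_N$, where the sum runs over all chains. In both cases, give the remaining mass to an *anchor* with value $e$ and $p=3/4$.

The forms have uniformly bounded norms and determine all coordinates. Thus $K$ is bounded, $\mathcal H_K=\mathcal H$, and the constant function $1$ has norm one.

(3) *The program.* Fix $T=T_n$ and consider its chain. Run consecutive phases $j=0,\dots,B$ of lengths $\tau_jS$, ending at time $s_T$. Their total length is $O(T^{\gamma'})$. In phase $j$, with time measured in units of $\tau_j$, use these densities:

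- The internal dipoles of $u^j$ get $W_\ell(s)$. Its outgoing connectors get the density of the dipole they replace.
- If $j\ge1$, the connectors $u_N^{j-1}\pm u^j_k/8$ get $1\mp\delta b_k(s)/(2\pi_k)$.
- If $j=0$, the seeds $e\pm\epsilon_1\sigma u_k^0$ get $1\mp\delta b_k(s)/2$.

All other densities equal $1$, except that the anchor's is adjusted to keep total mass one. Doing this for every $n$ defines a covariate drift of size $\delta$. Let $g$ be its flow, started from $0$ at step $\lfloor T/2\rfloor$.

(4) *The coordinate $e$.* Let $(V^0)'(w^*)=-1/3$ and $e^*=1+\sigma(w^*-1)$. During the last $T^\gamma$ time units before $s_T$ we have $t/T\to1$. So, for the current loss and bounded $w$,
$$\phi_p'(e^*+\sigma w)=1-p+p\,(V^0)'(w^*+w)+o(1).\tag{4.5}$$
For $p=3/4$, the limit is strictly increasing near $w=0$ and vanishes there.

All points other than the anchor contribute at most $2\epsilon_2$ to $\dot e$. Hence, whenever $|e-e^*|\ge\epsilon_1\sigma$, the coordinate $e$ moves towards $e^*$ at a speed bounded away from zero. Lemma 3.10 gives $|e|=O(T^{\gamma/2})$. Consequently $|e-e^*|\le\epsilon_1\sigma$ throughout all the phases.

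(5) *Propagation.* For $j<B$, consider the reflection that negates $u^{j+1},\dots,u^B$ and all the other chains. Until the end of phase $j$ it leaves $\Gamma_s$ unchanged. By uniqueness of the flow, these coordinates are exactly zero until then.

We prove by induction that phase $j$ ends with $u_N^j\ge3/4$.

Let $j\ge1$. By Lemma 3.13(ii), the gradient of the risk in $u^{j-1}$ has dual norm at most $Cr^N(rq)^{-N/2}F_{j-1}$. This includes the incoming connectors or seeds, and $C$ is independent of $N$, $C_1$ and $\epsilon_1$. Therefore
$$\tfrac d{ds}u_N^{j-1}\ge-Cq^{-N}/\tau_{j-1}-\lambda_tu_N^{j-1}.$$
Phase $j$ lasts at most $C_0q^N\tau_{j-1}/C_1$, and $\lambda_T\tau_0\to0$. For large $C_1$ we get $u_N^{j-1}\ge1/2$ throughout phase $j$.

Now let $j\ge0$. In the rescaled time of phase $j$, the vector $u^j$ is a flow of $\Gamma_s/F_j$ for the norm $|\cdot|_G$, with the other coordinates set to their current values. On the cube $[-2,2]^N$, and up to terms constant in $u^j$, this function has the following parts.

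- By (4.4), the internal dipoles and outgoing connectors give $\sum_\ell W_\ell\mu_\ell|\ell(u^j)|+o(1)$.
- If $j\ge1$, the forms of the incoming connectors are positive. By (4.4) and the definition of $\Lambda$, they give $-\sum_kb_ku_k^j+o(1)$.
- If $j=0$, (4.5) gives $\phi'_{2/3}=1/9+O(\epsilon_1)$ at the seeds. So the seeds give $-\sum_kb_ku^0_k+O(\epsilon_1)$.
- The penalty gives $O(\lambda_T\tau_0)=o(1)$. The probe matters only for $j=B$ in the slow case, and gives $O(1/F_B)=o(1)$.

These errors are uniform in $j$. By (3.3), for small $\epsilon_1$, each coordinate of $u^j$ stays within $1/4$ of the flow in Lemma 3.13(i) until $u^j$ leaves the cube. So it never leaves, and it ends with $u^j_N\ge3/4$. This completes the induction.

(6) *Misclassification.* Suppose $\theta\ge\gamma\delta$. At time $s_T$, the point with value $e-Au_N^B$ has score below $-1$. Its mass is $F_B\mu_*/A$. Lemma 3.10 and (4.3) give the stated bound.

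In the slow case we must check that, during phase $B$, the other chains do not cancel the effect on the probe. Let $u$ be the last vector of another chain, and let $F',A'$ be the values of $F_B,A$ for that chain. This vector starts the phase at zero.

Its incoming connectors and its penalty are even and convex in $u$, hence minimal at zero. By (4.4), its internal dipoles exceed their value at zero by at least $F'(|u|_G/C-C/A')$. The probe's contribution is $C$-Lipschitz in $u$, and $F'\ge\log T_1$ is large. Applying (3.2) in the variable $u$ with $z=0$ shows that $|u|_G\le C/A'$ throughout.

We may take $\sum_n\log^{-2}T_n$ as small as we like. Then one probe point has score below $-1$ at time $s_T$. Lemma 3.10 gives $\liminf_n\mathbb E\Delta(f_{T_n})\ge\epsilon_2/8$. $\square$

### 4.5 Proof of Theorem 2.9

Here $\phi_p$ and $\mathcal E$ refer to $V_T$. Put $\sigma=1/(1+c_T)$ and $\delta=C/\log T$ with $C$ large. By (2.3), $\epsilon_T:=\max_{T_0\le t\le T}\|V_t-V_T\|_\infty=o(\delta\sigma)$. The function
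$$\Psi(f)=\mathcal E(f)+\frac{\lambda_T}2\|f\|^2+\lambda_T+\frac{\epsilon_T}\delta$$
satisfies (3.6).

We claim that $\inf\Psi=o(\sigma)$. The conditional risk is nonincreasing in $v=uf_{bayes}$ for $v\le1-\sigma$. At $v=1-\sigma+\sigma w$, with $w\ge0$, it equals a constant plus
$$\sigma\big[(1-\underline p)V^0(w)+\underline p\,w\big].$$
The bracket does not depend on $T$. Given $\epsilon>0$, choose a bounded measurable $w(x)\ge0$ that minimizes it up to $\epsilon$. Choose $g\in\mathcal H_K$ with $\|g-wf_{bayes}\|_{L^1}\le\epsilon$. Then $(1-\sigma)f_{bayes}+\sigma g$ has bounded norm and excess risk at most $2\epsilon\sigma$. Since $\lambda_T=o(\sigma)$, the claim follows.

Apply Lemma 3.12 with $\tau=\sigma$. As $(\lambda_T\sigma)^{-\delta}$ is bounded,
$$\mathbb E\|f_{T+1}-z\|^2=o(\sigma^2),\qquad\mathbb E\,\mathcal E(z)=o(\sigma).$$
The derivative $\phi_p'$ is $(C/\sigma)$-Lipschitz, so $(\phi_p')^2\le(2C/\sigma)(\phi_p-\inf\phi_p)$. Also $|V_T'(u)+V_T'(-u)|\ge1$, which gives $|\hat p_T-p|\le|\phi_p'(f_{T+1})|$. Hence
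$$\|\hat p_T-p\|_{L^2}^2\le C\sigma^{-2}\|f_{T+1}-z\|^2+C\sigma^{-1}\mathcal E(z),$$
and the expectation of the right side tends to zero. $\square$

## 5 An Illustrative Example

Take the design of the simulation in [7]: the uniform distribution on $[-5,5]$, a Gaussian kernel of width $0.6$, $\lambda_t=0.01t^{-0.04}$ and $\eta_t=0.4t^{-0.1}$. Let the class probability drift within $[0.70,0.71]$, so that the best prediction is always $+1$.

With the schedule $c_t=5t^{-0.4}$ used there, Theorem 2.5 gives such a drift that causes linearly many excess mistakes. This does not contradict [7], where the conditional distribution is fixed.

With $c_t=5t^{0.02}$, every such drift causes only $o(T)$ excess mistakes. If a constant is added to the kernel, Theorem 2.7 applies with $p=0.705$ and $\delta=0.025$, so the last iterate is consistent as well. If the drift is absent, Theorem 2.9 shows that the same algorithm recovers $p$.

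These are asymptotic consequences of the theorems, not numerical results. The proof of Theorem 2.5 gives no estimate of the time at which the failure begins.

## 6 Conclusions

Under drifts that preserve the Bayes rule, the choice between hard and soft classification decides whether the online algorithm is consistent. The limiting loss must be of hinge type, so the LUM threshold must tend to infinity. Growth at a speed between $\lambda_t^{-\delta}$ and $\lambda_t^{-1}$, in the sense of exponents, protects the last iterate and retains probability estimation.

Our results concern the iterates themselves, not averaged predictions. We have not decided consistency at the boundary $\theta=\gamma\delta$, nor treated thresholds without a limit. The kernel in Theorem 2.8 is constructed for the purpose, and a particular kernel may tolerate slower growth.

## Appendix

**Proof of Lemma 3.13** Put $m=1-\delta$ and $M=1+\delta$. Since $\nu<\delta$, we can fix $w\in(0,1)$ with
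$$2\delta(1+w)>\frac{4M\nu}{1+\nu}.\tag{A.1}$$
Let $q=\exp(-h)$ and $r=\exp(\nu h)$, with $h>0$ small. Define
$$d_n=2\delta(1-w/r)w^n-M(1-1/r),\qquad G_{kl}=G_{lk}=r^kq^ld_{l-k}\quad(k\le l).$$

(1) *The matrix is positive definite.* With $v=\sqrt{q/r}$, we have $G_{kl}=(rq)^{(k+l)/2}v^{|k-l|}d_{|k-l|}$. The Toeplitz factor has symbol
$$2\delta(1-w/r)P_{wv}(\xi)-M(1-1/r)P_v(\xi),\qquad P_y(\xi)=\frac{1-y^2}{1-2y\cos\xi+y^2}.$$
The ratio $P_y(\xi)/P_y(0)$ is nonincreasing in $y\in(0,1)$. So the symbol is positive everywhere if it is positive at $\xi=0$. As $h\to0$, its value there tends to $2\delta(1+w)-4M\nu/(1+\nu)$, which is positive by (A.1). Since $rq<1$,
$$|u|_G^2:=\sum_{k,l=1}^NG_{kl}u_ku_l\ge C^{-1}(rq)^N\sum_ku_k^2,\tag{A.2}$$
with $C$ independent of $N$.

(2) *An auxiliary sequence.* Put $j_n=m-\sum_{i=1}^nq^id_i$ for $n\ge0$, and
$$\psi^{(n)}=\frac{j_n-wj_{n-1}}{(1-w/r)r^n}\qquad(n\ge1).$$
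Summing the geometric series gives, uniformly in $n$ as $h\to0$,
$$j_n=m-2\delta w(1-w^n)+M\nu(1-q^n)+o(1),$$
$$r^n\psi^{(n)}=m-2\delta w+M\nu(1-q^n)+o(1).$$
Now $|m-2\delta w|<M$ and $0\le\nu(1-q^n)\le r^n-1$. So $|\psi^{(n)}|\le M$ for all $n$ once $h$ is small. Fix such an $h$.

(3) *A moving front.* For integers $i<j$, let
$$\mu_{ij}=(1-w/r)(1-w)\,r^iw^{j-i-1}.$$
Then
$$\sum_{i\le k,\ j>l}\mu_{ij}=r^kw^{l-k}\qquad(k\le l).\tag{A.3}$$

Stage $l$, for $l=1,\dots,N$, lasts time $q^l$. During it, $u_l$ rises linearly from $0$ to $1$, while $u_i=1$ for $i<l$ and $u_i=0$ for $i>l$. In stage $l$, set
$$(W_{ij},\psi_{ij})=\begin{cases}(M,M),&j\le l,\\(m,m),&i\le l<j,\\(M,\psi^{(i-l)}),&l<i.\end{cases}$$
In the first two cases $u_i-u_j\ge0$, and in the third $u_i-u_j=0$. So $\psi_{ij}$ is always a subgradient of $W_{ij}|\cdot|$ at $u_i-u_j$.

Let $J_k=\sum_{i\le k<j}\mu_{ij}\psi_{ij}$. The resulting subgradient of $\sum W_{ij}\mu_{ij}|u_i-u_j|$ has $k$th component $J_k-J_{k-1}$.

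For $k\le l$, (A.3) gives $J_k=r^k(M-2\delta w^{l-k})$. For $k>l$,
$$J_k=wJ_{k-1}+(1-w/r)r^k\psi^{(k-l)},$$
so $J_k=r^lj_{k-l}$ by induction. In both ranges,
$$J_{k-1}-J_k=q^{-l}G_{kl}.$$
The right side is the $k$th component of $G\dot u$. Thus the path satisfies the flow equation for the norm $|\cdot|_G$.

(4) *Restriction to $N$ coordinates.* Keep $u_i=1$ for $i\le0$ and $u_j=0$ for $j>N$.

Replace the pairs $(i,k)$ with $i\le0$ and $1\le k\le N$ by the linear term $-b_ku_k$, where
$$0\le b_k=\sum_{i\le0}\mu_{ik}\psi_{ik}\le2(1-w)w^{k-1}.$$
This leaves the chosen subgradient unchanged. Take $\pi_k$ proportional to $w^{k-1}$, so that $b_k\le2\pi_k$.

For each $1\le i\le N$, merge the pairs $(i,j)$ with $j>N$ into the single form $u_i$. They all have the same weight. The remaining forms are $u_i-u_j$ with $1\le i<j\le N$.

Step (3) now gives property (i), with $S\le1/(1-q)$. The total mass is $(1-w/r)\sum_{i=1}^Nr^i$, and the form $u_N$ has mass $(1-w/r)r^N$. Together with (A.2), this gives property (ii). $\square$
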